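\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\square$}

\title{Fuzzy $H_\infty$ Filter Design for Time-Delay Systems\\ with Premise Membership Functions Synthesized from LMIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $H_\infty$ filtering for Takagi--Sugeno (T-S) systems with time-varying delay and unmeasured membership functions. Conventional mismatched-premise designs fix the membership functions of the filter in advance. We give linear matrix inequalities (LMIs), posed on $k$ copies of the plant with a common output, from which these functions are constructed together with the filter matrices. The filter has one more state than the plant. The LMIs are feasible whenever the main condition of Ma et al.\ (2022), in corrected form, is feasible. As $k$ grows and the membership bounds are subdivided, they become necessary and sufficient for the existence of any nonlinear filter satisfying the same dissipation inequality. For a class of plants with at least three rules, two copies give an attenuation level proportional to the sensor noise gain, while the level of every linear estimator stays bounded away from zero. In an explicit example the new level is $0.049$, and no linear estimator of any order achieves a level below $1$.
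\end{abstract}

\section{Introduction}

Many nonlinear plants contain delays and are driven by disturbances of unknown statistics. An $H_\infty$ filter estimates a signal of such a plant with a guaranteed energy gain from disturbance to error. For T-S models with time-varying delay, Lin et al.\ \cite{Lin} gave a delay-dependent LMI design. Later work \cite{Huang,Zhou} lowered the attenuation level through sharper estimates of the derivative of the Lyapunov--Krasovskii functional.

These filters reuse the membership functions of the plant, which must therefore be measured. Imperfect premise matching \cite{Lam} removes this requirement. Ma et al.\ \cite{Ma} applied it to the delayed filtering problem. Their main result, Theorem 2 of \cite{Ma}, is a sufficient LMI condition that uses bounds on the products of plant and filter memberships. Other treatments of such information include enclosing polytopes \cite{Yang} and a recent inequality for mismatched double sums \cite{Sum}.

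However, these methods choose the filter memberships before the LMIs are solved. Once the memberships are given as signals, the filter is linear in the measurement, and no refinement of the functional can take it beyond the best linear estimator. In robust control it has long been known that nonlinear laws can do more than linear ones \cite{Petersen}. For estimation, the closest works known to us are the switched filters of Duan and Wu \cite{Duan}, designed by bilinear matrix inequalities, and the minimax estimators of Kjellqvist and Rantzer \cite{KR,Kj} for finitely many discrete-time models. Controller memberships have also been tuned on line after an LMI design \cite{Zhang}.

This paper makes the membership functions part of a convex design. The results are as follows.
\begin{itemize}
\item Theorem 1 gives finitely many LMIs that guarantee a T-S filter of order $n+1$ for a plant of order $n$. Its premise variables include its own state and the measurement.
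\item Theorem 2 shows that these LMIs contain the condition of \cite{Ma}, corrected as in Remark 1. They are asymptotically exact for the underlying dissipation inequality, over all nonlinear filters. If the delay terms of the functional involve only the plant state, $k$ copies lose at most a factor $k/(k-1)$ against nonlinear filters of any order that have such a certificate.
\item Theorem 3 gives a class of plants with three or more rules on which the improvement over all linear estimators is unbounded as the sensor noise gain tends to zero.
\end{itemize}

Section 2 states the problem. Section 3 contains the results and their proofs. Section 4 solves two examples analytically, and Section 5 concludes.

\section{Preliminaries}

We write $|x|_P^2=x^TPx$, $\Sym\{P\}=P+P^T$ and $a_+=\max(a,0)$. The unit simplex of $\R^p$ is $\Sigma_p$, with vertices $e_i$. For $\phi\in\Sigma_p$ we put $A(\phi)=\sum_i\phi_iA_i$, and likewise for other matrices.

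\subsubsection*{Plant}
After blending its $p$ rules, the plant is
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=A(\phi)x+A_\tau(\phi)x_\tau+B(\phi)w,\\
y&=C(\phi)x+C_\tau(\phi)x_\tau+D(\phi)w,\\
z&=E(\phi)x+E_\tau(\phi)x_\tau,
\end{aligned}
\end{equation}
where $x\in\R^n$, $y\in\R^m$, $z\in\R^q$ and $x_\tau(t)=x(t-\tau(t))$. The initial function lies in $H^1[-h,0]$. The delay is continuously differentiable, with $0\le\tau\le h$ and $\dot\tau\le\rho$. Neither $\phi(t)$ nor $\tau(t)$ is measured.

Let $\nu(t)\in\Sigma_c$ be the measured membership vector that a conventional $c$-rule filter would use. We assume only that $(\phi(t),\nu(t))$ is Borel measurable with values in a known nonempty compact set $\mathcal S$. In \cite{Ma} this set is described by
\begin{equation}\label{bounds}
\underline d_{ij}\le d_{ij}\le\bar d_{ij},\qquad d_{ij}=\phi_i\nu_j .
\end{equation}
The case $c=1$ means that there is no such side information.

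\subsubsection*{Filter}
The filter has the usual form, with $c'$ rules and premise variable $g=(x_f,y,\nu)$:
\begin{equation}\label{filter}
\dot x_f=\sum_{j=1}^{c'}n_j(g)(A_{fj}x_f+B_{fj}y),\qquad
z_f=\sum_{j=1}^{c'}n_j(g)C_{fj}x_f .
\end{equation}
Here $n_j\ge0$ and $\sum_jn_j=1$.

\subsubsection*{Fuzzy $H_\infty$ filtering problem}
Given $\gamma>0$, find the matrices and the functions $n_j$ in \eqref{filter} such that, for all admissible $\phi,\nu,\tau$:
\begin{enumerate}
\item[(1)] the system \eqref{plant}, \eqref{filter} is asymptotically stable when $w=0$;
\item[(2)] for zero initial data, $\int_0^T|z-z_f|^2dt\le\gamma^2\int_0^T|w|^2dt$ for all $T>0$ and $w\in L_2$.
\end{enumerate}

We use the following known facts.

\subsubsection*{Lemma 1}
(a) (Bohnenblust, Karlin and Shapley \cite{BKS}.) Consider a family of continuous convex functions on a compact convex set $\mathcal B\subset\R^r$. If at each point of $\mathcal B$ some member is positive, then a convex combination of at most $r+1$ members is positive on all of $\mathcal B$.

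(b) (Projection lemma \cite{GA}.) Let $\Omega=\Omega^T$. There is a $K$ with $\Omega+\Sym\{U^TK\Delta\}<0$ if and only if $\Omega$ is negative definite on $\ker U$ and on $\ker\Delta$. The case $U=I$ is Finsler's lemma.

\section{Main Results}

We first write a dissipation inequality without fixing the structure of the filter. Let $X,Y>0$, and consider
\begin{equation}\label{free}
Y\dot f=u,\qquad z_f=v,\qquad f\in\R^n .
\end{equation}
We call $\pi=\col(u,v)$ the \emph{action}. It may depend on $\nu$ and on the \emph{observation} $o=\col(f,y)$. Put
\[
\zeta=\col(x,f),\qquad
M=\begin{bmatrix}X+Y&Y\\Y&Y\end{bmatrix},\qquad
\lambda=M\dot\zeta=\begin{bmatrix}(X+Y)\dot x+u\\Y\dot x+u\end{bmatrix}.
\]
For $N_i,O>0$ we use the functional
\begin{equation}\label{V}
V=|\zeta|_M^2+\int_{t-\tau(t)}^t|\eta(s)|^2_{N(\phi(s))}\,ds+\int_{-h}^0\!\int_{t+s'}^t|\dot\eta(s)|_O^2\,ds\,ds'
\end{equation}
in either of two versions:
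\begin{align*}
&\text{Case A:}&&\eta=\zeta,&&\Gamma=\lambda,&&R=2\upsilon M-\upsilon^2O,\\
&\text{Case B:}&&\eta=x,&&\Gamma=O\dot x,&&R=O.
\end{align*}
Case A, with a prescribed scalar $\upsilon>0$, follows \cite{Ma}. In Case B the delay terms involve only the plant. Statements that name neither case hold in both. We call $(X,Y,N_i,O)$ \emph{admissible} if these matrices and $R$ are positive definite.

The unknown parameter is $\theta=(d,\phi^-)\in\Sigma_{pc}\times\Sigma_p$. Here $\phi^-$ stands for $\phi(t-\tau)$, and $\phi_i=\sum_jd_{ij}$, $\nu_j=\sum_id_{ij}$. The parameter ranges over the compact set
\[
\Theta=\{(\phi\nu^T,\phi^-):(\phi,\nu)\in\mathcal S,\ \phi^-\in\Sigma_p\}.
\]
Let $\xi=\col(x,f,\eta_\tau,w)$. In algebraic formulas, $\dot x$, $y$ and $z$ denote the linear functions of $\xi$ given by \eqref{plant}. In particular $o=H(\phi)\xi$ for fixed matrices $H_i$. Define
\begin{equation}\label{Phi}
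\begin{aligned}
\Psi&=|\eta|^2_{N(\phi)}-(1-\rho)|\eta_\tau|^2_{N(\phi^-)}-h^{-1}|\eta-\eta_\tau|_O^2+h|\Gamma|^2_{R^{-1}},\\
\Phi(\theta,\xi,\pi)&=2\zeta^T\lambda+\Psi+|z-v|^2-\gamma^2|w|^2 .
\end{aligned}
\end{equation}
Thus $\Phi$ is a quadratic form in $(\xi,\pi)$, continuous in $\theta$ and convex in $\pi$.

A law $\pi(o,\nu)$ is \emph{regular} if it is continuous, positively homogeneous of degree one in $o$, and globally Lipschitz in $o$ uniformly in $\nu$.

\subsubsection*{Lemma 2}
Suppose that admissible matrices, a regular law and some $\epsilon>0$ satisfy
\begin{equation}\label{diss}
\Phi\big(\theta,\xi,\pi(H(\phi)\xi,\nu)\big)\le-\epsilon|\xi|^2\qquad\text{for all }\theta\in\Theta\text{ and all }\xi .
\end{equation}
Then the filtering problem is solved at level $\gamma$ by a filter \eqref{filter} of order $n+1$ with $(n+1)(n+1+m+q)+1$ rules. Its right-hand sides are globally Lipschitz in $(x_f,y)$.

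\subsubsection*{Proof}
\emph{Dissipation.} Apply the law in \eqref{free}, and extend $f$ and $\phi$ to $[-h,0]$ by constants. Jensen's inequality gives $\int_{t-h}^t|\dot\eta|_O^2\ge h^{-1}|\eta-\eta_\tau|_O^2$. We also have $|\dot\eta|_O^2\le|\Gamma|^2_{R^{-1}}$. In Case B this is an equality, and in Case A it follows from $MO^{-1}M\ge R>0$. Differentiating \eqref{V} therefore gives, almost everywhere,
\begin{equation}\label{Vdot}
\dot V+|z-v|^2-\gamma^2|w|^2\le\Phi\le-\epsilon|\xi|^2 .
\end{equation}

\emph{Removal of the feedthrough.} The output of \eqref{filter} is bounded by a multiple of $|x_f|$, whereas $v$ need not be. We add a scalar state $s$ and redefine the output:
\begin{equation}\label{sat}
\dot s=-s+\kappa(|v|-|s|)_+,\qquad z_f=v\min\{1,|s|/|v|\},
\end{equation}
with $z_f=0$ when $v=0$. Thus $z_f$ is the projection of $v$ on the ball of radius $|s|$, which is Lipschitz in $(v,s)$.

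Take zero initial data, so that $s\ge0$. Let
\[
b(t)=\max_i(\|E_i\|+\|E_{\tau i}\|)\Big(|x(t)|+\int_{t-h}^t|\dot x|\Big).
\]
Then $|z|\le b$ and $b(0)=0$. The $L_2[0,T]$ norms of $b$ and $\dot b$ are bounded by multiples of those of $x$ and $\dot x$. Hence
\[
2\int_0^Tb(|\dot b|+b)\le\kappa_0\int_0^T|\xi|^2,
\]
where $\kappa_0$ depends only on the plant matrices and $h$. If $|v|\le s$, then $z_f=v$. If $|v|>s$, then
\[
|z-z_f|^2-|z-v|^2\le(|v|-s)(2|z|-|v|-s)\le2(|v|-s)_+(b-s)_+ .
\]
The function $U=(b-s)_+^2/\kappa$ satisfies
\[
\dot U=\frac2\kappa(b-s)_+(\dot b+s)-2(b-s)_+(|v|-s)_+ .
\]
In both cases, therefore,
\[
\dot U+|z-z_f|^2-|z-v|^2\le\frac2\kappa\, b(|\dot b|+b).
\]
Add this to \eqref{Vdot}, choose $\kappa>\kappa_0/\epsilon$ and integrate. This proves requirement (2).

\emph{Stability.} Let $w=0$, with arbitrary initial data. By \eqref{Vdot}, $\epsilon\int_0^\infty|\xi|^2\le V(0)$. The signals $\dot x$, $\dot f$ and $v$ are bounded by multiples of $|\xi|$. By \eqref{sat}, $s$ is the state of a stable linear system whose input is bounded by $\kappa|v|$. So $(x,f,s)\in H^1(0,\infty)$, with norm at most a constant times that of the initial data. This implies stability and convergence to zero.

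\emph{T-S form.} We use the sector nonlinearity construction \cite{TW}. Put $x_f=\col(f,s)$ and $a=\col(x_f,y)$, and write the dynamics as $\dot x_f=F(a,\nu)$. The matrices
\[
[\,A_f(g)\ \ B_f(g)\,]=Fa^T/|a|^2,\qquad C_f(g)=z_fx_f^T/|x_f|^2,
\]
defined as zero where the denominator vanishes, reproduce $F$ and $z_f$. They are bounded, since $|F|\le\mathrm{const}\cdot|a|$ and $|z_f|\le|x_f|$. Enclose their joint range in a simplex of $\R^{(n+1)(n+1+m+q)}$. Its vertices are the triples $(A_{fj},B_{fj},C_{fj})$, and the barycentric coordinates are the functions $n_j(g)$. \eop

\subsubsection*{Remark 1}
Theorem 2 of \cite{Ma} needs three repairs before a comparison is possible.
\begin{itemize}
\item The factor $1-\rho$ occurs in its derivative estimate but is missing from its LMIs. We restore it.
\item Its proof replaces $N(t-\tau)$ and $O(s)$ by their values at time $t$. We give the delayed $N$ an independent index, and use a common lower bound $0<O\le O_i$ in the negative integral terms.
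\item Its slack matrices must be positive semidefinite and must enter as in the last line of its proof.
\end{itemize}
We call the result the \emph{corrected condition}.

\medskip
The next lemma reduces the existence of a law to a statement about averages. The argument is in the spirit of Minty's extension theorem \cite{Minty} and Artstein's gluing of local feedbacks \cite{Artstein}. An \emph{ambiguity} is a finitely supported probability distribution on pairs $(\theta,\xi)$, $\theta\in\Theta$, that all have the same $(o,\nu)$ and do not all have $\xi=0$.

\subsubsection*{Lemma 3}
Fix admissible matrices and $\gamma$. Suppose that for every ambiguity there is a vector $\pi$ with $\E\,\Phi(\theta,\xi,\pi)<0$. Then some regular law satisfies \eqref{diss}.

\subsubsection*{Proof}
First let $H(\phi)\xi=0$ and $\xi\ne0$. Apply the hypothesis to the uniform distribution on $(\theta,\pm\xi)$. Since $\Phi(\theta,-\xi,\pi)=\Phi(\theta,\xi,-\pi)$, convexity gives
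\begin{equation}\label{zero}
\Phi(\theta,\xi,0)<0 .
\end{equation}

Let $\mathcal W=\{(o,\nu):|o|=1,\ \nu\in\Sigma_c\}$. For $\omega=(o,\nu)\in\mathcal W$ define the compact set
\[
\mathcal K(\omega)=\{(\theta,\xi,t):\theta\in\Theta,\ \nu(\theta)=\nu,\ H(\phi)\xi=to,\ |\xi|^2+t^2=1\}.
\]
For $a=(\theta,\xi,t)$ put $G_a(\pi)=\Phi(\theta,\xi,t\pi)$.

Every finite convex combination of the $G_a$, $a\in\mathcal K(\omega)$, is negative somewhere. Indeed, the terms with $t=0$ are negative constants by \eqref{zero}. The other terms equal $t^2\Phi(\theta,\xi/t,\pi)$, so their weighted sum is a positive multiple of an expectation over an ambiguity.

We claim that a single $\pi_\omega$ makes all these $G_a$ negative. Suppose not. For each integer $j\ge1$, apply Lemma 1(a) to the functions $G_a+1/j$ on the ball $|\pi|\le j$. This gives a convex combination of $n+q+1$ functions $G_a$ that exceeds $-1/j$ on the ball. Along a subsequence, the points $a$ and the weights converge. The limiting combination is nonnegative everywhere, a contradiction.

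The set of $\omega'\in\mathcal W$ such that $G_a(\pi_\omega)\ge0$ for some $a\in\mathcal K(\omega')$ is the projection of a compact set, and so it is closed. Hence $\pi_\omega$ works on a neighborhood of $\omega$. Cover $\mathcal W$ by finitely many such neighborhoods, with actions $\pi^j$, and take a subordinate Lipschitz partition of unity $\mu_j$. Define the regular law
\begin{equation}\label{law}
\pi(o,\nu)=|o|\sum_j\mu_j(o/|o|,\nu)\,\pi^j,\qquad\pi(0,\nu)=0 .
\end{equation}
The left side of \eqref{diss} is then negative for every $\xi\neq0$. For $o=0$ this is \eqref{zero}. For $o\ne0$, normalize $(\xi,|o|)$ to a unit vector and use convexity. Continuity, homogeneity and compactness give a uniform $\epsilon$. \eop

\medskip
We now obtain the hypothesis of Lemma 3 from LMIs. For $r=\col(r_1,r_2)$, let $Q(\theta,\xi,\pi,r)$ be obtained from $\Phi$ by the Schur replacements
\[
h|\Gamma|^2_{R^{-1}}\ \to\ 2\sqrt h\,r_1^T\Gamma-|r_1|_R^2,\qquad
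|z-v|^2\ \to\ 2r_2^T(z-v)-|r_2|^2 .
\]
If $R>0$, then $\Phi=\max_rQ$. Take $k\ge2$ copies $(\theta_l,\xi_l,r^l)$ and matrix variables $K_1,\dots,K_c$, $L_1,\dots,L_p$. Assign to copy $l$ the action
\begin{equation}\label{loo}
\pi_l=\sum_{i,j}d^{\,l}_{ij}K_jH_i\xi_l+\frac1{k-1}\sum_{l'\ne l}L(\phi^{l'})\xi_{l'} .
\end{equation}
The first term is a conventional filter. The second term reads the unmeasured variables of the \emph{other} copies. It is used only in the certificate and is never implemented.

Write $\vartheta=(\theta_1,\dots,\theta_k)$ and $\chi=\col(\xi_1,r^1,\dots,\xi_k,r^k)$. Define the symmetric matrix $\Omega(\vartheta)$ and the matrix $\Delta(\vartheta)$ by
\[
\chi^T\Omega(\vartheta)\chi=\sum_{l=1}^kQ(\theta_l,\xi_l,\pi_l,r^l),\qquad
\Delta(\vartheta)\chi=\col(o_2-o_1,\dots,o_k-o_1).
\]
Both are affine in $\vartheta$, and $\Omega$ is affine in $(X,Y,N_i,O,K_j,L_i,\gamma^2)$.

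Let $\Theta_k$ be the set of tuples in $\Theta^k$ with a common $\nu$. A \emph{cover} is a finite family of polytopes $\mathcal P_\beta\subset(\Sigma_{pc}\times\Sigma_p)^k$, each meeting $\Theta_k$, whose union contains $\Theta_k$. It is \emph{fine} if all the diameters are small.

\subsubsection*{Theorem 1}
Let $h,\rho,\gamma$, an integer $k\ge2$ and a cover be given, together with $\upsilon$ in Case A. Suppose that there are $X,Y,N_i,O>0$ and matrices $K_j,L_i,\Lambda_\beta$ such that
\begin{equation}\label{LMI}
\Omega(\vartheta)+\Sym\{\Lambda_\beta\Delta(\vartheta)\}<0\qquad\text{at every vertex $\vartheta$ of every }\mathcal P_\beta .
\end{equation}
Then a regular law satisfies \eqref{diss}, and the filtering problem is solved at level $\gamma$ by a T-S filter \eqref{filter} of order $n+1$.

\subsubsection*{Proof}
The matrix $-R$ is a diagonal block of \eqref{LMI}, so $R>0$. By affinity, \eqref{LMI} holds throughout each polytope. Restricting to $\ker\Delta$ and maximizing over the $r^l$ gives
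\begin{equation}\label{tuple}
\sum_{l=1}^k\Phi(\theta_l,\xi_l,\pi_l)<0\quad\text{whenever }\vartheta\in\Theta_k,\ o_1=\dots=o_k,\ (\xi_1,\dots,\xi_k)\ne0 .
\end{equation}

Take an ambiguity with common value $(o,\nu)$, and draw $k$ independent samples $(\theta_l,\xi_l)$ from it. The first term of \eqref{loo} equals the constant $K(\nu)o$. Hence $\pi_l$ is independent of $(\theta_l,\xi_l)$, and its mean
\[
\bar\pi=K(\nu)o+\E\,L(\phi)\xi
\]
does not depend on $l$. By Jensen's inequality and \eqref{tuple},
\[
k\,\E\,\Phi(\theta,\xi,\bar\pi)\le\E\sum_{l=1}^k\Phi(\theta_l,\xi_l,\pi_l)<0 .
\]
The last inequality is strict because the sum is never positive and the samples are nonzero with positive probability. Lemmas 3 and 2 complete the proof. \eop

\subsubsection*{Remark 2}
Minimizing $\gamma^2$ under \eqref{LMI} is one semidefinite program. Each $\pi^j$ in \eqref{law} is then found from a convex feasibility problem in $n+q$ unknowns. The polytopes may have many vertices, and the number of terms in \eqref{law} may be exponential in the dimensions. We claim no polynomial bound on the total cost.

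\subsubsection*{Theorem 2}
\begin{enumerate}
\item[(i)] If the corrected condition of \cite{Ma} holds at level $\gamma$, then \eqref{LMI} holds in Case A with the same $\gamma$ and $\upsilon$, for every $k\geq2$, with a single polytope.
\item[(ii)] Fix admissible matrices and $\gamma$. Some function $\pi(o,\nu)$, of arbitrary form, makes $\Phi<0$ for all $\theta\in\Theta$ and $\xi\ne0$ if and only if \eqref{LMI} is feasible with these matrices for some $k$ and some cover. In that case it is feasible for every large $k$ and, given $k$, for every sufficiently fine cover.
\item[(iii)] In Case B, let $\dot{\hat x}=F_1(\hat x,y,\nu)$, $z_f=F_2(\hat x,y,\nu)$ be a filter of any finite order. Suppose that there are $P,N_i,O>0$ and $\epsilon>0$ with
\begin{equation}\label{any}
2\begin{bmatrix}x\\\hat x\end{bmatrix}^TP\begin{bmatrix}\dot x\\F_1\end{bmatrix}+\Psi+|z-F_2|^2-\gamma^2|w|^2\le-\epsilon|\xi'|^2
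\end{equation}
for all $\theta\in\Theta$, $\hat x$ and $\xi'=\col(x,x_\tau,w)$. Then, for every $k\ge2$ and every sufficiently fine cover, \eqref{LMI} is feasible at level $\frac{k}{k-1}\gamma$.
\end{enumerate}

\subsubsection*{Proof}
(i) Let $\mathcal P$ be the polytope of all $(d,\phi^-)\in\Sigma_{pc}\times\Sigma_p$ that satisfy the bounds in \eqref{bounds}. The slack terms of \cite{Ma} are nonnegative on $\mathcal P$, so its blended matrix $\tilde\Omega$ is negative definite there. This remains true when each $O_i$ is replaced by the lower bound $O$.

The two integral coordinates of \cite{Ma} occur only in its terms $\tilde\Xi_2$ and $\tilde\Xi_3$, and they can be chosen so that both terms vanish. The remaining form is $Q$ with the first term of \eqref{loo} as action, where, in the notation of \cite{Ma},
\[
X=M_{11}-\tilde M_{22},\qquad Y=\tilde M_{22},\qquad
K_j=\begin{bmatrix}\mathcal A_j&\mathcal B_j\\\mathcal C_j&0\end{bmatrix}.
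\]
Take the cover $\{\mathcal P^k\}$, $L_i=0$ and $\Lambda=0$. Then $\Omega$ is block diagonal with negative definite blocks.

\medskip
For the other parts, we note that \emph{\eqref{tuple} implies \eqref{LMI} for every sufficiently fine cover}. Indeed, since $R>0$, \eqref{tuple} makes $\Omega(\vartheta)$ negative definite on $\ker\Delta(\vartheta)$ for each $\vartheta\in\Theta_k$. Lemma 1(b) gives a multiplier at $\vartheta$, which remains valid on an open ball around it. By compactness, every sufficiently small polytope that meets $\Theta_k$ lies in one of these balls.

\medskip
(ii) Sufficiency is Theorem 1. Conversely, the given function verifies the hypothesis of Lemma 3, so a regular law $\pi^*$ satisfies \eqref{diss}. Since $|\pi^*|\le\mathrm{const}\cdot|\xi|$, there is a $\delta>0$ such that $\Phi_\delta=\Phi+\delta|\pi|^2$ satisfies \eqref{diss} with $\epsilon/2$.

The part of $\Phi_\delta$ that is quadratic in $\pi$ has a constant matrix $G>0$, and the bilinear part in $(\xi,\pi)$ is affine in $\phi$. Completing the square gives matrices $L_i$ with
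\[
\Phi_\delta(\theta,\xi,\pi)=\Phi_\delta(\theta,\xi,L(\phi)\xi)+|\pi-L(\phi)\xi|_G^2 .
\]
Use these $L_i$ and $K_j=0$. For a tuple as in \eqref{tuple}, let $b_l=L(\phi^l)\xi_l$, let $\bar b$ be their mean, and put $\alpha=k/(k-1)$. Then $\pi_l-b_l=\alpha(\bar b-b_l)$. The vector $\bar b$ minimizes $\sum_l\Phi_\delta(\theta_l,\xi_l,\cdot)$, so it does at least as well as $\pi^*(o,\nu)$. Therefore
\begin{align*}
\sum_l\Phi(\theta_l,\xi_l,\pi_l)
&\le\sum_l\Phi_\delta(\theta_l,\xi_l,\bar b)+(\alpha^2-1)\sum_l|\bar b-b_l|_G^2\\
&\le\Big(-\frac\epsilon2+(\alpha^2-1)\max_i\|G^{1/2}L_i\|^2\Big)\sum_l|\xi_l|^2 .
\end{align*}
This gives \eqref{tuple} for all large $k$.

\medskip
(iii) Partition $P$, and put $Y=P_{12}P_{22}^{-1}P_{21}\ge0$ and $X=P_{11}-Y>0$. Let
\[
J=2x^TX\dot x+\Psi-\gamma^2|w|^2 .
\]
In Case B, $J$ is a form in $\xi'$ alone, and it is linear in $(X,N_i,O,\gamma^2)$.

Consider finitely many copies with a common $(y,\nu)$, and denote averages by a bar. Use the same filter state $\hat x=-P_{22}^{-1}P_{21}\bar x$ in \eqref{any} for all copies, so that $F_1$ and $F_2$ are common. The first term of \eqref{any} becomes
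\[
2x_l^TX\dot x_l+2(x_l-\bar x)^T(Y\dot x_l+P_{12}F_1).
\]
On summing, $F_1$ cancels. Since $\sum_l|z_l-F_2|^2\ge\sum_l|z_l-\bar z|^2$, we obtain
\begin{equation}\label{var}
\sum_l\big[J_l+2(x_l-\bar x)^TY\dot x_l+|z_l-\bar z|^2\big]\le-\epsilon\sum_l|\xi_l'|^2 .
\end{equation}
After adding a small multiple of $I$ to $Y$ and halving $\epsilon$, we may assume $Y>0$.

Now use the variables $(\alpha^2X,\alpha Y,\alpha^2N_i,\alpha^2O)$ at level $\alpha\gamma$, with
\[
K_jo=\col(-\delta f,0),\qquad L(\phi)\xi=\col(-\alpha Y\dot x,z).
\]
A value minus the mean of the other $k-1$ values equals $\alpha$ times its deviation from the mean of all $k$. Hence $\sum_l\Phi(\theta_l,\xi_l,\pi_l)$ equals $\alpha^2$ times the left side of \eqref{var}, plus
\[
-2\delta k(\bar x+f)^Tf\le\delta\sum_l|x_l|^2-\delta k|f|^2 .
\]
For $0<\delta<\alpha^2\epsilon$ this proves \eqref{tuple}. \eop

\medskip
We next compare Theorem 1 with linear estimation. A \emph{linear estimator} is any linear map $y(\cdot)\mapsto z_f(\cdot)$. It may be time-varying or infinite-dimensional, and it need not have a Lyapunov certificate.

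\subsubsection*{Theorem 3}
Let $c=1$, and suppose that $p$ linearly independent vectors $\phi$ are admissible. Let $w=\col(w_1,w_2)$ and
\[
B_i=[\,I_n\ \ 0\,],\qquad D_i=[\,0\ \ \sigma I_m\,],\qquad C_{\tau i}=0,\qquad E_{\tau i}=0,\qquad \sigma>0 .
\]
For $Z\in\R^{n\times p}$ put $\mathbf CZ=\sum_iC_iZe_i$ and $\mathbf EZ=\sum_iE_iZe_i$. Assume the following.
\begin{enumerate}
\item[(a)] The functional certifies stability of the plant: for some admissible matrices, some $\mathcal A$ and some $\gamma_0$, the form $2\zeta^T\lambda+\Psi-\gamma_0^2|w|^2$ with $u=\mathcal Af$ is negative definite for all $\theta\in\Theta$.
\item[(b)] There is a $c_0$ with $|\mathbf EZ|\le c_0|\mathbf CZ|$ for all $Z$ of rank at most two.
\item[(c)] There is a $Z_0$ with $\mathbf CZ_0=0$ and $\mathbf EZ_0\ne0$.
\end{enumerate}
Then, for every $\gamma>2c_0\sigma$, \eqref{LMI} is feasible with $k=2$ and a sufficiently fine cover. In contrast, every linear estimator has level at least $c_1$, where $c_1>0$ does not depend on $\sigma$.

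If $n,p\ge3$ and $2(n+p-2)\le m<np$, then (b) and (c) hold for almost all $(C_i,E_i)_{i\le p}$.

\subsubsection*{Proof}
We have $y=\mathbf C(x\phi^T)+\sigma w_2$ and $z=\mathbf E(x\phi^T)$. For two copies with the same $y$ and disturbances $w^1,w^2$, apply (b) to $x_1(\phi^1)^T-x_2(\phi^2)^T$. This gives
\[
|z_1-z_2|^2\le2c_0^2\sigma^2(|w^1|^2+|w^2|^2).
\]
Multiply the admissible matrices in (a) by $t>0$, and take $K_1o=\col(t\mathcal Af,0)$ and $L(\phi)\xi=\col(0,z)$. Then $v_1=z_2$ and $v_2=z_1$. If $\epsilon$ is the margin in (a), then
\[
\sum_{l=1}^2\Phi(\theta_l,\xi_l,\pi_l)\le-t\epsilon\sum_l|\xi_l|^2+(t\gamma_0^2+4c_0^2\sigma^2-\gamma^2)\sum_l|w^l|^2 .
\]
For small $t$ this is \eqref{tuple}, which proves the first claim.

For the lower bound, write $Z_0=\sum_ia_i(\phi^i)^T$, where $\phi^1,\dots,\phi^p$ are admissible and independent. Let $\psi\ne0$ be a smooth scalar function with compact support in $(0,\infty)$. In experiment $i$, take
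\[
\phi\equiv\phi^i,\qquad\tau\equiv0,\qquad
w^i=\col\big(\dot\psi a_i-\psi\,(A+A_\tau)(\phi^i)a_i,\ 0\big).
\]
Then $x=\psi a_i$. The $p$ outputs sum to $\psi\,\mathbf CZ_0=0$, so the estimates of a linear estimator also sum to zero. The errors thus sum to $\psi\,\mathbf EZ_0$. By the triangle inequality, the level of the estimator satisfies
\begin{equation}\label{lower}
\gamma\ge\frac{\|\psi\|_{L_2}\,|\mathbf EZ_0|}{\sum_i\|w^i\|_{L_2}}=:c_1 .
\end{equation}

The last claim uses the standard dimension count of low-rank recovery \cite{ENP}. Matrices of unit norm and rank at most two form a compact semialgebraic set of dimension $2(n+p-2)-1<m$. For each such $Z$, the equation $\mathbf CZ=0$ imposes $m$ independent linear conditions on $\mathbf C$. The maps $\mathbf C$ that annihilate some such $Z$ therefore form a set of positive codimension. For every other $\mathbf C$, (b) follows by compactness. Finally, $m<np$ gives $\ker\mathbf C\ne0$, so (c) holds for almost every $\mathbf E$. \eop

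\subsubsection*{Remark 3}
A filter whose memberships are prescribed functions of time is a linear estimator. The bound \eqref{lower} also applies to any design certified for all filter memberships in a set unrelated to $\phi$, since the memberships can then be frozen. On these plants, no choice of functional, integral inequality or filter order brings such designs below $c_1$.

\medskip
Three rules are needed for this effect, at least for certificates with a constant $N$.

\subsubsection*{Proposition 1}
Let $p=2$ and $c=1$, and let $\phi$ range over $\Sigma_2$. If some filter satisfies \eqref{any} with $N_1=N_2$, then a linear filter of order $n$, with feedthrough, has level $\sqrt2\,\gamma$.

\subsubsection*{Proof}
Take copies $\xi_1'$ and $\xi_2'$ of rules 1 and 2, and let the subscript $\Sigma$ denote the sum over the two. Inequality \eqref{var} for one copy shows that $J_1$ and $J_2$ are negative definite. For the pair $(\xi_1',-\xi_2')$ it shows that $2(J_1+J_2)+2x_\Sigma^TY\dot x_\Sigma+|z_\Sigma|^2$ is negative definite on $\{y_\Sigma=0\}$. Consider
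\[
2(J_1+J_2)+2(x_\Sigma+f)^T(Y\dot x_\Sigma+u)+2r^T(z_\Sigma-v)-|r|^2,\qquad\col(u,v)=K\col(f,y_\Sigma).
\]
The part without $K$ is negative definite on $\{f=0,\ y_\Sigma=0\}$ and on $\{x_\Sigma+f=0,\ r=0\}$. By Lemma 1(b), some $K$ makes the whole form negative definite. Set $\xi_2'=0$ or $\xi_1'=0$, and maximize over $r$. This gives $\Phi(\theta,\xi,Ko)<0$ for each rule, with variables $(2X,Y,2N,2O)$ at level $\sqrt2\,\gamma$. Convexity in $\phi$ gives \eqref{diss}, and \eqref{Vdot} follows. \eop

\section{Examples}

Both examples are solved analytically. No numerical solver is used.

\subsection{Example 1}
Let $n=p=3$, $c=1$ and $\rho=0.2$. Let $h>0$ be arbitrary, and let $\phi$ range over $\Sigma_3$. Identify $\R^9$ with the $3\times3$ matrices under the Frobenius norm, and consider
\[
\dot x=-2x+x_\tau+w_1,\qquad y=x\phi^T-\tfrac13(\phi^Tx)I+\sigma w_2,\qquad z=\phi^Tx .
\]
Here $\mathbf CZ=Z-\frac13(\tr Z)I$ and $\mathbf EZ=\tr Z$.

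To check (a), take $X=I$, $Y=\delta I$, $\mathcal A=-\delta I$ and $\gamma_0=1$. In Case B take $N_i=2I$ and $O=\delta I$. The form in (a) is then
\[
-2|x|^2+2x^Tx_\tau-1.6|x_\tau|^2+2x^Tw_1-|w|^2
\]
plus $\delta$ times a fixed form whose restriction to $f$ is $-2|f|^2$. The displayed part is negative definite in $(x,x_\tau,w)$, because $2>1/1.6+1$. So (a) holds for small $\delta$. In Case A take $N_i=\diag(2I,\delta I)$ and $O=M/\upsilon$, so that $R=\upsilon M$. The same argument applies with $-|f|^2-0.8|f_\tau|^2$ in place of $-2|f|^2$, once $\upsilon$ is large enough.

If $Z$ has rank at most two, then $(\tr Z)^2\le2|Z|^2$, and hence
\[
|\mathbf CZ|^2=|Z|^2-\tfrac13(\tr Z)^2\ge\tfrac16(\tr Z)^2 .
\]
Thus (b) holds with $c_0=\sqrt6$, and Theorem 1 achieves every $\gamma>2\sqrt6\,\sigma$.

Condition (c) holds with $Z_0=I$. With $\phi^i=a_i=e_i$, the bound \eqref{lower} equals $\|\psi\|/\|\dot\psi+\psi\|$, which tends to $1$ as $\psi$ is stretched in time. Every linear estimator therefore has $\gamma\ge1$.

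There is also a lower bound for arbitrary estimators. Take $\phi\equiv e_1$, $\tau\equiv0$ and $x=\pm\psi e_1$, and choose $w_2$ so that $y\equiv0$. Then $|w_2|^2=2\psi^2/(3\sigma^2)$, and for one of the signs the error has norm at least $\|\psi\|$. Stretching $\psi$ gives $\gamma\ge\sigma/\sqrt{\sigma^2+2/3}$. The ratio of $2\sqrt6\,\sigma$ to this bound is $\sqrt{16+24\sigma^2}$, so the new design has the optimal order as $\sigma\to0$. Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{Attenuation levels in Example 1, valid for every $h>0$.}\label{tab}
\begin{tabular}{lccc}
\toprule
&$\sigma=0.1$&$\sigma=0.01$&$\sigma=0.001$\\
\midrule
Lower bound for linear estimators&1&1&1\\
Achieved by Theorem 1 with $k=2$&0.49&0.049&0.0049\\
Lower bound for all estimators&0.12&0.012&0.0012\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example 2}
Tight membership bounds do not remove the gap. In the same plant, impose $\phi_i\ge(1-\varrho)/3$ with $0<\varrho\le1$, so that each $\phi_i$ varies in an interval of length $\varrho$. The extreme membership vectors are the columns of the symmetric matrix $S=\varrho I+\frac{1-\varrho}3\mathbf 1\mathbf 1^T$. For $Z_0=I$ we have $a_i=S^{-1}e_i$ and $|a_i|^2=\frac13+\frac2{3\varrho^2}$. Hence \eqref{lower} gives
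\[
\gamma\ge\varrho\sqrt{3/(2+\varrho^2)}
\]
for every linear estimator. For $\varrho=0.1$ this exceeds $0.12$, whatever the value of $\sigma$. Theorem 1 still achieves every $\gamma>2\sqrt6\,\sigma$.

\section{Conclusions}

LMIs on several copies of the plant allow the premise membership functions of a fuzzy $H_\infty$ filter to be designed along with its matrices. The condition contains the corrected condition of \cite{Ma}, and it is asymptotically exact for the chosen dissipation inequality. On the plants of Theorem 3 it improves on all linear estimators by an unbounded factor. The price is one extra filter state, larger LMIs and more complex membership functions. Exactness is relative to the functional \eqref{V} and its derivative bound. We have not determined the optimal level over all causal estimators for a general plant.

\begin{thebibliography}{99}

\bibitem{Lin} C. Lin, Q. G. Wang, T. H. Lee and B. Chen. $H_\infty$ filter design for nonlinear systems with time-delay through T-S fuzzy model approach. \emph{IEEE Transactions on Fuzzy Systems}, 16, 739--746, 2008.

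\bibitem{Huang} S. J. Huang, X. Q. He and N. N. Zhang. New results on $H_\infty$ filter design for nonlinear systems with time delay via T-S fuzzy models. \emph{IEEE Transactions on Fuzzy Systems}, 19, 193--199, 2011.

\bibitem{Zhou} T. Zhou and X. Q. He. An improved $H_\infty$ filter design for nonlinear systems described by T-S fuzzy models with time-varying delay. \emph{International Journal of Automation and Computing}, 12, 671--678, 2015.

\bibitem{Lam} H. K. Lam and M. Narimani. Stability analysis and performance design for fuzzy-model-based control system under imperfect premise matching. \emph{IEEE Transactions on Fuzzy Systems}, 17, 949--961, 2009.

\bibitem{Ma} Q. Ma, H. Xia, L. Li and G. Ma. A new fuzzy $H_\infty$ filter design for nonlinear time-delay systems with mismatched premise membership functions. arXiv preprint, September 2022.

\bibitem{Yang} X. Yang, H. K. Lam and L. Wu. Membership-dependent stability conditions for type-1 and interval type-2 T-S fuzzy systems. \emph{Fuzzy Sets and Systems}, 356, 2019.

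\bibitem{Sum} New result on mismatched double fuzzy summation inequality. \emph{IEEE Transactions on Fuzzy Systems}, 33, 2376--2381, 2025.

\bibitem{Petersen} I. R. Petersen. Quadratic stabilizability of uncertain linear systems: existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control. \emph{IEEE Transactions on Automatic Control}, 30, 291--293, 1985.

\bibitem{Duan} C. Duan and F. Wu. Robust switched filtering for time-varying polytopic uncertain systems. \emph{ASME Journal of Dynamic Systems, Measurement, and Control}, 2013.

\bibitem{KR} O. Kjellqvist and A. Rantzer. Minimax adaptive estimation for finite sets of linear systems. arXiv:2103.02479, 2021.

\bibitem{Kj} O. Kjellqvist. Minimax performance limits for multiple-model estimation. arXiv:2312.05159, 2023.

\bibitem{Zhang} Z. Zhang and J. Dong. A novel $H_\infty$ control for T-S fuzzy systems with membership functions online optimization learning. \emph{IEEE Transactions on Fuzzy Systems}, 30, 2022.

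\bibitem{BKS} H. F. Bohnenblust, S. Karlin and L. S. Shapley. Games with continuous, convex pay-off. In \emph{Contributions to the Theory of Games I}, 181--192. Princeton University Press, 1950.

\bibitem{GA} P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{International Journal of Robust and Nonlinear Control}, 4, 421--448, 1994.

\bibitem{TW} K. Tanaka and H. O. Wang. \emph{Fuzzy Control Systems Design and Analysis}. Wiley, 2001.

\bibitem{Minty} G. J. Minty. On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. \emph{Bulletin of the American Mathematical Society}, 76, 334--339, 1970.

\bibitem{Artstein} Z. Artstein. Stabilization with relaxed controls. \emph{Nonlinear Analysis}, 7, 1163--1173, 1983.

\bibitem{ENP} Y. C. Eldar, D. Needell and Y. Plan. Uniqueness conditions for low-rank matrix recovery. \emph{Applied and Computational Harmonic Analysis}, 33, 309--314, 2012.

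\end{thebibliography}

\end{document}
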